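# Online Robust Regression against an Adaptive Adversary in Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $d$-dimensional Gaussian linear regression on a stream in which an adversary, having seen all $n$ clean observations, rewrites the features and responses of any $\epsilon n$ of them. We give a randomised one-pass algorithm that uses $\tilde O(d)$ memory and $\tilde O(d)$ time per observation. For a known covariance it reaches error $O(\sigma\epsilon\sqrt{\ln(1/\epsilon)})$ from $\tilde O(d/\epsilon^2)$ observations, so error, sample size, memory and time are all optimal up to logarithms. For an unknown covariance with condition number $\kappa\lesssim 1/\epsilon$ it reaches error $O(\sigma\sqrt{\epsilon\kappa})$. Both errors match those of the offline algorithms, with no loss depending on the dimension. The previous one-pass guarantee required i.i.d. outliers and $\tilde O(d^2/\epsilon)$ observations, and gave error $O(\sigma\sqrt\epsilon)$ for a known covariance. Our method is mini-batch descent on the $\ell_1$ loss, placed behind a new online spectral filter. It also tolerates oblivious corruption of most responses.

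## 1 Introduction

Stochastic gradient methods read each observation once and keep only a few vectors in memory. Estimators that resist corrupted features work differently. They repeatedly inspect the empirical covariance and delete the points responsible for its large eigenvalues, which ordinarily means storing at least $d^2$ numbers.

Pesme and Flammarion [13] asked for an efficient online algorithm for robust regression. They showed that averaged SGD on the $\ell_1$ loss suffices when the corruption affects only the responses and is independent of the data, and they left other corruption models open. Diakonikolas, Kane, Pensia and Pittas [5] then handled corrupted features in nearly linear memory. Their one-pass algorithm uses quadratically many observations. It also needs the corrupted stream to be i.i.d., so that a filter learned on one part of the stream remains useful on the next. Against an adaptive adversary they use several passes. This leaves the following question.

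> *Can one pass and nearly linear memory achieve the offline error and sample size against an adaptive adversary?*

We show that they can. In the table, the features are standard Gaussian and the noise has variance one.

| | Corruption | Storage | Observations | Error |
|---|---|---|---|---|
| [13] | oblivious, responses only | one pass, $O(d)$ | $n$ | $\tilde O(n^{-1/2})$ for fixed $d$ |
| [5] | i.i.d., features and responses | one pass, $\tilde O(d)$ | $\tilde O(d^2/\epsilon)$ | $O(\sqrt\epsilon)$ |
| [12] | adaptive, features and responses | whole sample | $\tilde O(d/\epsilon^2)$ | $O(\epsilon\sqrt{\ln(1/\epsilon)})$ |
| Theorem 4 | adaptive, features and responses | one pass, $\tilde O(d)$ | $\tilde O(d/\epsilon^2)$ | $O(\epsilon\sqrt{\ln(1/\epsilon)})$ |

The main ingredient is a filter that looks only at the features (Theorem 2). It discards individual points on arrival and may cancel a block of consecutive points when that block ends. Every sum $\sum_t c_tx_t$ with bounded coefficients over the surviving points is then close to its clean counterpart. Gradients of the $\ell_1$ loss are sums of this kind.

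Section 2 sets up the model and Section 3 states what the filter achieves. Section 4 gives the algorithm and its guarantee, and Section 5 outlines the argument. Complete proofs are in the appendices.

### 1.1 Related work

**Offline robust regression.** Spectral filtering was introduced in [4], and scores based on matrix multiplicative weights in [8]. For Gaussian regression with known covariance, [7] obtained error $O(\sigma\epsilon\ln(1/\epsilon))$. Pensia, Jog and Loh [12] improved this to $O(\sigma\epsilon\sqrt{\ln(1/\epsilon)})$ by filtering the features and then minimising a robust loss, and we adopt their plan. For unknown covariance, Adil, Błasiok, Chen and Sridharan [1] obtain $O(\sigma\sqrt{\epsilon\kappa})$ when $\epsilon\kappa\lesssim1$, with a sample size nearly linear in $d$. They also give low-degree evidence that such a condition is needed.

**Oblivious corruption.** Consistency is possible even when almost all responses are corrupted obliviously [9, 13]. We use the gradient formula of [13].

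**Robust estimation on streams.** The closest result is Theorem 1.5 of [5], shown in the table. The same paper estimates a Gaussian mean from $\tilde O(d^2/\epsilon^2)$ i.i.d. contaminated observations. A streaming mean estimator for Huber's model appears in [6].

**Spectral methods on adversarial streams.** Price and Xun [14] analyse Oja's algorithm through dyadic increments, a Rademacher–Menshov argument that we also use. Buzaglo, Garber, Hazan and Shamir [3] obtain nearly optimal regret for online PCA in linear memory by extending a potential to complex step sizes. Our Lemma 10 is a bound of the same kind, and its proof is inspired by the interpolation method of [15]. Those streaming results concern sequences fixed in advance, whereas a filter changes the sequence it learns from. Retiring a sketch after one use is the sketch-switching idea of [2].

## 2 Problem formulation

The clean observations $(\bar x_t,\bar y_t)_{t\le n}$ are i.i.d. We assume the following.

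**(A.1) Linear model.** $\bar y=\langle\bar x,\theta^*\rangle+\xi+b$, where $\|\theta^*\|\le R$.

**(A.2) Gaussian features.** $\bar x\sim\mathcal N(0,H)$, where $H$ is unknown and $\kappa^{-1}I\preceq H\preceq I$. A known covariance reduces to $\kappa=1$ by whitening.

**(A.3) Dense and oblivious noise.** $\xi\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, the law of $b$ is arbitrary, and $\bar x,\xi,b$ are independent. We put $\alpha=\mathbb E\,e^{-b^2/2\sigma^2}\ge\mathbb P(b=0)$.

**(A.4) Adaptive corruption.** An adversary knows the algorithm, the model and the entire clean stream, but not the algorithm's random choices. It picks a set $O$ of at most $\epsilon n$ positions and replaces the observations there arbitrarily. The algorithm reads the resulting stream $(x_t,y_t)_{t\le n}$ once, in order.

The quantity $\alpha$ corresponds to $1-\tilde\eta$ in [13], and the usual strong contamination model has $b=0$ and $\alpha=1$. Indices in $O$ are called outliers and the others inliers. Outliers may arrive in bursts and may depend on future inliers.

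We count memory in real numbers and use exact arithmetic. The letters $c,C$ denote positive absolute constants. We measure error by $r(\theta)=\|\theta-\theta^*\|_H$ and write
$$\rho=\epsilon\ln(1/\epsilon)+1-1/\kappa .$$
Throughout, $L$ is a logarithmic parameter larger than a suitable absolute constant, and $T=L^{27}$.

## 3 Online filtering and structure of the gradient

Let $g(\theta)=\mathbb E[\operatorname{sgn}(\langle\bar x,\theta\rangle-\bar y)\,\bar x]$ be the expected gradient of the $\ell_1$ loss, with $\operatorname{sgn}(0)=1$. The following is Lemma 2 of [13]. It follows from Gaussian integration by parts conditionally on $b$, so it needs no moments of $b$.

**Lemma 1.** For $\theta\ne\theta^*$ we have $g(\theta)=\psi(r(\theta))\,\nabla r(\theta)$, where $\nabla r(\theta)=H(\theta-\theta^*)/r(\theta)$ and
$$\psi(z)=\sqrt{\tfrac2\pi}\,\frac{z}{\sqrt{\sigma^2+z^2}}\;\mathbb E\exp\Big(-\frac{b^2}{2(\sigma^2+z^2)}\Big).$$

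In particular, $\psi$ is increasing, $\psi(z)\ge\alpha z/(2\sigma)$ for $z\le\sigma$, and $\|\nabla r\|\ge\kappa^{-1/2}$.

The filter needs only a deterministic property of the clean features. Let $m$ be a power of two. The dyadic intervals are obtained by repeatedly halving $\{1,\dots,m\}$, and intervals of equal length form a *scale*. For symmetric matrices $N_1,\dots,N_m$, put
$$N_J=\sum_{t\in J}N_t,\qquad v(N)=\max_{\text{scales}}\Big\|\sum_{J\text{ in the scale}}N_J^2\Big\|^{1/2}.$$
This is a norm, being a maximum of operator norms of stacked matrices. If $N_t\succeq0$ and $\sum_tN_t\preceq aI$, then $N_J^2\preceq aN_J$, and so $v(N)\le a$.

For an integer $q\ge1$ and a real $\lambda>0$, call a block $\bar x_1,\dots,\bar x_m$ *$(q,\lambda)$-regular* if
$$\sum_{t\in Q}\bar x_t\bar x_t^\top\preceq\lambda I\quad\text{whenever }|Q|\le3q,\tag{R1}$$
$$v\big((\bar x_t\bar x_t^\top-I)_t\big)\le\lambda.\tag{R2}$$

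**Theorem 2 (online filter).** Let $m,d\le2^{L/2}$. There is a randomised algorithm which, given $m,q,\lambda,L$, reads $T$ blocks of $m$ vectors using $O(dL^{55})$ memory and time per vector. It keeps or discards each vector on arrival, and accepts or rejects each block at its end. Let $B$ be the union of the accepted blocks and $K\subseteq B$ the set of kept indices in them.

For every fixed input, the following holds with probability at least $1-2^{-L}$. Suppose that $x_t=\bar x_t$ outside a set $O$ and that all blocks of $\bar x$ are $(q,\lambda)$-regular. Put $w=|O|/(qT)$. Then:

1. At most $wT$ blocks are rejected.
2. For all $c_t,\bar c_t\in[-1,1]$ that agree outside $O$,
$$\Big\|\sum_{t\in K}c_tx_t-\sum_{t\in B}\bar c_t\bar x_t\Big\|\le8(1+w)\,T\sqrt{q\lambda}.$$

A *round* with block length $m$ runs this filter on the features of $Tm$ consecutive observations, with $q=\lceil10^4\epsilon m\rceil$ and $\lambda=C\rho m$. Its *load* $w$ is its number of outliers divided by $qT$. The round is *void* if more than half of its blocks are rejected, and we then set $\hat g=0$. Otherwise we set
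$$\hat g(\theta)=\frac1{|B|}\sum_{t\in K}\operatorname{sgn}(\langle x_t,\theta\rangle-y_t)\,x_t .$$
Each point $\theta$ chosen before the round costs $O(d)$ additional memory and time per observation.

**Lemma 3.** Assume (A.1)–(A.4), $\epsilon\le c$ and $n\le2^{L/2}$. Fix disjoint rounds with block lengths at least $dL/(\epsilon\rho)$. There is $\delta=C\sqrt{\epsilon\rho}$, with $C\ge1$, such that with probability at least $1-2^{-L/4}$ every void round has $w>1/2$ and every other round satisfies
$$\sup_\theta\|\hat g(\theta)-g(\theta)\|\le(1+w)\delta .$$

The error is linear in the load. Concentrating the corruptions in a few rounds therefore does not worsen the bound on the total gradient error.

## 4 Convergence guarantee

Let $L$ be a power of two. Let $M$ be the least power of two with $M\ge128\kappa$, and $m$ the largest power of two with $3LMTm\le n$. The algorithm keeps a pool of candidates, initially $\{0\}$, and uses two operations.

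**Selection.** Run one round. For each pair $\theta,\theta'$ in the pool, declare that $\theta$ beats $\theta'$ if $\langle\hat g(\frac{\theta+\theta'}2),\theta'-\theta\rangle>0$, breaking ties arbitrarily. Return a candidate with the most wins.

**Descent.** From a given starting point, run $M$ rounds with block length $m$. For each target $z\in\{R2^{-i}:0\le i\le L\}$ in parallel, perform after each round the update
$$\theta\leftarrow\theta-\frac z{2\sqrt\kappa}\,\frac{\hat g(\theta)}{\|\hat g(\theta)\|},$$
with no move if $\hat g(\theta)=0$. Add the $L+1$ endpoints to the pool.

An *epoch* is a selection with block length $Mm$, followed by a descent from the selected point. After $L$ epochs, a last selection with block length $LMm$ gives the output $\hat\theta$.

**Theorem 4.** Assume (A.1)–(A.4), with $\epsilon\le c$ and $\sqrt{\kappa\epsilon\rho}\le c\alpha$. Suppose that
$$L\ge C\ln\big(n(1+R/\sigma)\big),\qquad n\ge\frac{\kappa dL^{30}}{\epsilon\rho}.$$
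The algorithm makes one pass and uses $dL^{O(1)}$ memory and time per observation. With probability at least $1-2^{-L/4}$,
$$\|\hat\theta-\theta^*\|_H\le\frac{C\sigma}{\alpha}\Big(\epsilon\sqrt{\ln(1/\epsilon)}+\sqrt{\epsilon(\kappa-1)}\Big).$$

The error contains no factor depending on $d$ or $n$. The memory contains no power of $1/\epsilon$, $1/\alpha$ or $\kappa$. The algorithm is given $n,\epsilon,\kappa,R,L$. It does not use $\alpha$, and $\sigma$ enters only through the lower bound on $L$.

For $\kappa=1$ and general $n$, we may run it with $\max\{\epsilon,\sqrt{dL^{30}/n}\}$ in place of $\epsilon$. This gives
$$\|\hat\theta-\theta^*\|\le\frac{C\sigma}\alpha\Big(\epsilon\sqrt{\ln(1/\epsilon)}+\sqrt{dL^{31}/n}\Big)$$
whenever the bracket is at most $c\alpha$. Up to logarithms, no estimator does better, whatever its memory and running time. Indeed, $b\sim\mathcal N(0,\sigma^2(\alpha^{-2}-1))$ gives Gaussian regression with noise level $\sigma/\alpha$, whose minimax error for large $R$ is at least $c(\sigma/\alpha)(\epsilon+\sqrt{d/n})$ [10].

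For $\kappa\ge2$ and $b=0$, we obtain error $O(\sigma\sqrt{\epsilon\kappa})$ from $\tilde O(\kappa d/\epsilon)$ observations when $\epsilon\kappa\le c$. The error and the condition are those of the offline algorithm of [1]. We do not claim that the factor $\kappa$ in the sample size is necessary.

The filter also applies to Gaussian mean estimation. There it removes both a factor $d$ in the sample size and the i.i.d. assumption on the outliers from [5, Theorem 1.3].

**Theorem 5.** Let the clean stream be i.i.d. $\mathcal N(\mu,I)$ with $\|\mu\|\le R$, corrupted as in (A.4) with $\epsilon\le c$. Suppose that $L\ge C\ln(n(1+R))$ and $n\ge dL^{30}/(\epsilon^2\ln(1/\epsilon))$. A one-pass algorithm with $dL^{O(1)}$ memory and time per observation returns $\hat\mu$ with $\|\hat\mu-\mu\|\le C\epsilon\sqrt{\ln(1/\epsilon)}$, with probability at least $1-2^{-L/4}$.

## 5 Sketch of proof

A natural filter learns a matrix $W\succeq0$ of trace one that emphasises directions of excess variance, and discards $x$ when $x^\top Wx$ is large. In small memory, $W$ is available only through a random sketch. The decisions depend on the sketch and in turn change $W$, so the sketch loses its guarantee. Freezing $W$ over a block and using one sketch per block removes this feedback. But we can afford only polylogarithmically many blocks, and a single block may then hide an excess variance polynomial in $d$. We resolve this in three steps.

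**A cascade without feedback (Lemma 8).** Within a block we run a chain of least-squares SGD recursions. The first learns the identity matrix, and each later one learns from the predictions of its predecessor. We centre the updates so that the inliers act as a small perturbation. A point is withheld from later learners if the current prediction at that point is too large. This halves the size of the learned matrix from one learner to the next.

A direction in which the surviving outliers have large variance, however, passes through the chain with only an additive loss per learner. After $L$ learners no such direction can remain. Each test affects only later learners, so independent sketches stay valid. Repeating the cascade brings the outliers' second moment within a polylogarithmic factor of the target.

**A certificate for each block (Lemma 9).** The cascade may fail on a heavily corrupted block, and we must detect this. The centred second moment of the block is, up to a factor $\mathrm i$, the derivative at zero of a product of unitary matrices. We compare that derivative with a finite difference of the product. Agreement certifies a small operator norm, and lightly corrupted blocks pass because the product is bounded on a complex disc.

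**Removing the logarithms (Lemma 10).** Accepted blocks now have controlled norm, so polylogarithmically many updates of $W$ suffice. We use an update that can be sketched, and bound its regret with Hadamard's three-circles theorem. This proves Theorem 2.

For Theorem 4, at least half of the epochs are lightly corrupted, and each of these halves the smallest error in the pool until the target is reached. The other epochs can only add useless candidates.

## 6 Conclusion

For Gaussian regression under adaptive contamination, one pass and nearly linear memory suffice to reach the offline error bounds. With a known covariance, they cost only logarithmic factors in the sample size.

The powers of $L$ are large and have not been optimised, so the result concerns what is possible in principle, and we report no experiments. A practical version of the filter would be valuable. Our analysis also relies on private randomness and on the clean observations keeping their order.

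## References

[1] D. Adil, J. Błasiok, H. Chen and D. N. Sridharan. On efficient robust regression with subquadratic samples. arXiv:2605.18042, 2026.

[2] O. Ben-Eliezer, R. Jayaram, D. Woodruff and E. Yogev. A framework for adversarially robust streaming algorithms. *PODS*, 2020.

[3] G. Buzaglo, D. Garber, E. Hazan and O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.

[4] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[5] I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Streaming algorithms for high-dimensional robust statistics. *ICML*, 2022. arXiv:2204.12399.

[6] I. Diakonikolas, D. Kane, A. Pensia and T. Pittas. Near-optimal algorithms for Gaussians with Huber contamination: mean estimation and linear regression. *NeurIPS*, 2023.

[7] I. Diakonikolas, W. Kong and A. Stewart. Efficient algorithms and lower bounds for robust linear regression. *SODA*, 2019.

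[8] Y. Dong, S. Hopkins and J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*, 2019.

[9] T. d'Orsi, G. Novikov and D. Steurer. Consistent regression when oblivious outliers overwhelm. *ICML*, 2021.

[10] C. Gao. Robust regression via multivariate regression depth. *Bernoulli*, 2020.

[11] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

[12] A. Pensia, V. Jog and P.-L. Loh. Robust regression with covariate filtering: heavy tails and adversarial contamination. arXiv:2009.12976, 2020.

[13] S. Pesme and N. Flammarion. Online robust regression via SGD on the $\ell_1$ loss. *NeurIPS*, 2020.

[14] E. Price and Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332, 2024.

[15] D. Sutter, M. Berta and M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics*, 2017.

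[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Bounds on dyadic paths

A *path* $U=(U_0,\dots,U_m)$ takes values in real or complex vectors or matrices with $d$ rows. Its values are measured in the Euclidean or Frobenius norm. Define
$$[U]^2=\|U_0\|^2+\sum_{(k,l]\text{ dyadic}}\|U_l-U_k\|^2,\qquad(\mathcal I_NU)_t=\sum_{k\le t}N_kU_{k-1}.$$
For matrices $A_t\succeq0$, define the seminorm $\|U\|_A^2=\sum_t\langle U_{t-1},A_tU_{t-1}\rangle$. There are at most $L$ scales.

**Lemma 6.**

(a) If $A_t\succeq0$ and $\sum_tA_t\preceq aI$, then $\|U\|_A\le\sqrt{La}\,[U]$ and $[\mathcal I_AU]\le\sqrt{La}\,\|U\|_A$.

(b) For symmetric $N_t$, we have $[\mathcal I_NU]\le2L\,v(N)\,[U]$.

*Proof.* For a dyadic interval $J$, let $\partial_J$ be $U_0$ if $J$ is the whole block, the increment of $U$ over the left sibling if $J$ is a right half, and $0$ otherwise. Then
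$$U_{t-1}=\sum_{J\ni t}\partial_J,\qquad\sum_J\|\partial_J\|^2\le[U]^2.$$

(a) By Cauchy–Schwarz, $\|U\|_A^2\le L\sum_J\langle\partial_J,A_J\partial_J\rangle\le La[U]^2$. Also,
$$\Big\|\sum_{t\in J}A_tU_{t-1}\Big\|^2\le a\sum_{t\in J}\langle U_{t-1},A_tU_{t-1}\rangle.$$
Summing over $J$ gives the second bound.

(b) The increment of $\mathcal I_NU$ over $J$ is
$$\sum_{J'\supseteq J}N_J\partial_{J'}+\sum_{J'\subsetneq J}N_{J'}\partial_{J'}.$$
Write $v=v(N)$, so that $\sum_JN_J^2\preceq Lv^2I$. The first term has squared norm at most $L\sum_{J'}\|N_J\partial_{J'}\|^2$. The second has squared norm at most $Lv^2\sum_{J'\subsetneq J}\|\partial_{J'}\|^2$. Summed over $J$, each bound is at most $L^2v^2[U]^2$. ∎

Diagonalising $A$ and using convexity of the square gives
$$\|(I-A)X+AX'\|^2\le\langle X,(I-A)X\rangle+\langle X',AX'\rangle\qquad(0\preceq A\preceq I).\tag{1}$$
The next lemma describes one learner. Put $s=\sqrt{18L^3}$ and $\nu=4L^{-6}$.

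**Lemma 7.** Suppose that $0\preceq A_t\preceq I$, $\sum_tA_t\preceq18L^2I$ and $v(N)\le2L^{-7}$. Let
$$V_t=V_{t-1}+(A_t+N_t)(U_{t-1}-V_{t-1}),\qquad P=\|V_0\|+\|U\|_A.$$
Then
$$[V]\le3sP+\tfrac14[U],\tag{2}$$
$$\|V\|_A+4s\nu[V]\le(1+1/L)P+4s\nu[U].\tag{3}$$

*Proof.* Let $Z=\mathcal I_N(U-V)$. Lemma 6(b) gives $[Z]\le\nu([U]+[V])$. We have
$$(V-Z)_t=(I-A_t)(V-Z)_{t-1}+A_t(U-Z)_{t-1}.$$
Applying (1) and telescoping yields $\|V-Z\|_A^2\le\|V_0\|^2+\|U-Z\|_A^2$. By Lemma 6(a),
$$\|V\|_A\le P+2s[Z].\tag{4}$$
Since $V=V_0+\mathcal I_A(U-V)+Z$,
$$[V]\le\|V_0\|+s(\|U\|_A+\|V\|_A)+[Z]\le2sP+3s^2\nu([U]+[V]).$$
Now $s^2\nu=72L^{-3}$, so $3s^2\nu\le1/5$ and (2) follows. By (4) and (2), the left side of (3) is at most
$$P+2s\nu[U]+6s\nu[V]\le(1+18s^2\nu)P+4s\nu[U],$$
and $18s^2\nu\le1/L$. ∎

## B The filter and the proof of Theorem 2

### B.1 Definition

A *sketch* is a $d\times64L$ matrix $G$ with independent $\mathcal N(0,1/(64L))$ entries. For a real or complex matrix $X$ with $d$ columns, put $\operatorname{est}(X)=\|XG\|_F^2$. If $X$ is independent of $G$, the weighted chi-squared bounds of [11, Lemma 1] show that, with probability at least $1-2e^{-4L}$,
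$$\tfrac12\|X\|_F^2\le\operatorname{est}(X)\le2\|X\|_F^2.\tag{5}$$
Every test below, at every level of every cascade in every block, has its own independent sketch. Set
$$\tau=\frac{2L^3\lambda}q,\quad\beta_j=2^{-j}\sqrt d,\quad\Lambda=10L^9\lambda,\quad h=\frac1{32L^2\Lambda},\quad\omega=L^{-13}.$$

Between blocks the filter carries, implicitly, matrices $E_0,\dots,E_T$. Initially $E_0=I$ and the others vanish. They define
$$\Psi=\sum_k(1+\omega)^k\|E_k\|_F^2,\qquad W=\Psi^{-1}\sum_k(1+\omega)^kE_kE_k^\top.$$
Thus $W\succeq0$ has trace one. Index the current block by $t=1,\dots,m$. A vector is kept if it passes the following tests, in order.

**Norm test.** We require $\|x_t\|^2\le\lambda$.

**Cascades.** For $i=1,\dots,L$, cascade $i$ has step size $\gamma=2^{i-L}/(L^7\lambda)$. Let $K^0$ be the set of indices that passed all earlier tests, and let $Y^0_t=I$ for all $t$. For $j=1,\dots,L$, put $Y^j_0=0$ and
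$$K^j=\{t\in K^{j-1}:\operatorname{est}(x_t^\top Y^{j-1}_{t-1})\le\tau\beta_{j-1}^2\},$$
$$Y^j_t=Y^j_{t-1}+\gamma\big(\mathbf 1_{t\in K^j}\,x_tx_t^\top-I\big)\big(Y^{j-1}_{t-1}-Y^j_{t-1}\big).\tag{6}$$
The indices in $K^L$ pass the cascade.

**Score test.** The score $x_t^\top Wx_t$ is a ratio of two squared Frobenius norms. The numerator stacks the rows $(1+\omega)^{k/2}x_t^\top E_k$, and the denominator stacks the matrices $(1+\omega)^{k/2}E_k$. We require the ratio of their estimates to be at most $4\lambda/q$.

**End of the block.** Put
$$D_t=\mathbf 1_{t\text{ kept}}\,x_tx_t^\top-I,\qquad S=\sum_tD_t,\qquad F(z)=e^{\mathrm izD_m}\cdots e^{\mathrm izD_1}.$$
For $0<|k|\le L$, let
$$a_k=\frac{(-1)^{k+1}(L!)^2}{kh\,(L-k)!\,(L+k)!}.$$
These are the central difference weights. By Lagrange interpolation, $\sum_ka_kp(kh)=p'(0)$ for every polynomial $p$ of degree at most $2L$. Also $|a_k|\le1/h$. The block is accepted if at most $3q$ vectors were discarded and
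$$\operatorname{est}\Big(\mathrm iS-\sum_ka_kF(kh)\Big)\le(2L/h)^2.\tag{7}$$
If it is rejected, replace $S$ by $0$. Then, with $E_{-1}=0$, update all $E_k$ simultaneously:
$$A=\tfrac12(I+\omega S/\lambda),\qquad E_k\leftarrow(I-A)E_k+AE_{k-1}.\tag{8}$$

### B.2 Resources and accuracy of the sketches

No $d\times d$ matrix is stored.

- For the sketch $G$ of level $j$ of a cascade, we maintain $Y^0G,\dots,Y^{j-1}G$ by (6). All cascades together use $O(L^4)$ vectors.
- For (7), we maintain the partial sums of $SG$ and the partial products of $F(kh)G$. This uses $O(L^2)$ vectors.
- The $T$ sketches of the score tests are drawn at the start. For each one we store all $E_kG$, and accumulate $SE_kG$ during every block in order to apply (8). This uses $O(T^2L)=O(L^{55})$ vectors.

Each matrix applied when a vector arrives is a multiple of the identity plus a matrix of rank at most one. The time per stored vector is therefore $O(d)$.

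Order the tests by block, and within a block as listed. The matrices examined by a test depend only on the input and on the sketches of earlier tests. They are thus independent of that test's sketch. There are at most $Tm(L^2+3)$ estimates, so with probability at least $1-2^{-L}$ all of them satisfy (5). The rest of this appendix is deterministic on that event.

### B.3 Lightly corrupted blocks

Call a block *light* if it contains at most $q$ outliers.

**Lemma 8.** In a light block, at most $3q$ vectors are discarded and $v(D)\le\Lambda$.

*Proof.* By (R1), every inlier passes the norm test. We show by induction that each level of each cascade discards at most $q/L^2$ inliers, and that each cascade starts with
$$\gamma\sum_{t\in K^0\cap O}x_tx_t^\top\preceq18L^2I.\tag{9}$$
For the first cascade, (9) follows from the norm test and $m\le2^{L/2}$.

Fix a cascade satisfying (9), and write
$$A^j_t=\gamma\mathbf 1_{t\in K^j\cap O}\,x_tx_t^\top,\qquad N^j_t=\gamma(\bar x_t\bar x_t^\top-I)-\gamma\mathbf 1_{t\notin K^j\setminus O}\,\bar x_t\bar x_t^\top.$$
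The coefficient in (6) is $A^j_t+N^j_t$. The norm test and (9) give the conditions of Lemma 7 on $A^j$.

*The learned matrices shrink.* We claim that $[Y^j]\le\beta_j$. This holds for $j=0$, so assume it for $j-1$.

An inlier discarded at level $j$ has $\|x_t^\top Y^{j-1}_{t-1}\|^2>\tau\beta_{j-1}^2/2$. Suppose there were a set $Q$ of $\lceil q/L^2\rceil$ such inliers. Then (R1) and Lemma 6(a) would give
$$L\lambda\beta_{j-1}^2\le\tfrac12|Q|\tau\beta_{j-1}^2<\sum_{t\in Q}\|x_t^\top Y^{j-1}_{t-1}\|^2\le L\lambda\beta_{j-1}^2,$$
which is impossible. So the level discards at most $q/L^2$ inliers.

There are $L^2$ levels in total, so at most $q$ inliers have been discarded so far. At most $2q$ indices therefore lie outside $K^j\setminus O$. By (R1) and (R2), $v(N^j)\le2\gamma\lambda\le2L^{-7}$, and Lemma 7 applies. The outliers in $K^j$ passed the test, hence
$$\|Y^{j-1}\|_{A^j}^2\le2\gamma q\tau\beta_{j-1}^2\le4L^{-4}\beta_{j-1}^2.$$
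Now (2) gives $[Y^j]\le(6sL^{-2}+\frac14)\beta_{j-1}\le\beta_j$, as claimed.

*No heavy direction survives.* Fix a unit vector $u$ and put $V^j=Y^ju-u$. These paths obey the recursion (6). We have $V^0=0$, and $\|V^j_0\|=1$ for $j\ge1$. Let $e_j=\|V^j\|_{A^j}+4s\nu[V^j]$. Since $A^j_t\preceq A^{j-1}_t$, inequality (3) gives
$$e_j\le(1+1/L)(1+e_{j-1}),\qquad e_0=0.$$
Hence $e_L\le eL$. Viewing $u$ as a constant path, we obtain
$$\Big(\gamma\sum_{t\in K^L\cap O}\langle x_t,u\rangle^2\Big)^{1/2}=\|u\|_{A^L}\le e_L+s[Y^Lu]\le eL+s\beta_L\le3L.$$
Thus (9) holds for $K^L$ with $9L^2$ in place of $18L^2$. The next cascade doubles $\gamma$, so it satisfies (9). This completes the induction.

After the last cascade, the surviving outliers satisfy $\sum x_tx_t^\top\preceq9L^9\lambda I$. An inlier that fails the score test has $x_t^\top Wx_t>\lambda/q$. By (R1) and $\operatorname{tr}W=1$, there are fewer than $q$ of these. So at most $3q$ indices are outliers or discarded inliers. Decomposing $D$ as above gives $v(D)\le9L^9\lambda+2\lambda\le\Lambda$. ∎

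**Lemma 9.** Every light block is accepted. Every accepted block, light or not, has $\|S\|\le\lambda/\omega$.

*Proof.* The matrices $F(kh)$ are unitary. Therefore (7) and (5) imply
$$\|S\|\le(1+\sqrt2)\,2L/h\le1600L^{12}\lambda\le\lambda/\omega.$$

Now take a light block and a complex $z$ with $|z|\le z_0=1/(8L\Lambda)$. Lemma 8 gives $\sum_tD_t^2\preceq\Lambda^2I$. Write $e^{\mathrm izD_t}=I+\mathrm izD_t+\varphi(D_t)$, where $|\varphi(x)|\le|z|^2x^2$ on the spectrum of $D_t$.

Split the real and imaginary parts of $\varphi$ into their positive and negative parts. This expresses $(\varphi(D_t))_t$ as a combination, with coefficients of modulus one, of four positive semidefinite sequences. Each has sum at most $|z|^2\Lambda^2I$. For a unit vector $u$ and the path $U_t=e^{\mathrm izD_t}\cdots e^{\mathrm izD_1}u$, Lemma 6(b) gives
$$[U]\le1+\big(2L|z|\Lambda+8L|z|^2\Lambda^2\big)[U]\le1+\tfrac12[U].$$
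So $[U]\le2$, and $\|F(z)\|\le3$ on the disc $|z|\le z_0$.

The nodes satisfy $|kh|\le z_0/4$. By Cauchy's estimates, $F$ differs there from its Taylor polynomial of degree $2L$ by at most $3\sum_{j>2L}4^{-j}=16^{-L}$. Since $F'(0)=\mathrm iS$, the matrix in (7) has Frobenius norm at most $\sqrt d\,16^{-L}\cdot2L/h\le L/h$. Thus (7) holds. Lemma 8 bounds the number of discards, so the block is accepted. ∎

### B.4 Learning across blocks

Let $W_j$ be the matrix used in block $j$. Let $S_j$ and $A_j$ be the matrices in (8) at the end of that block. By Lemma 9, $0\preceq A_j\preceq I$.

**Lemma 10.** $\lambda_{\max}\big(\sum_jS_j\big)\le\sum_j\langle W_j,S_j\rangle+3\lambda T$.

*Proof.* Applying (1) to (8) and summing with weights $(1+\omega)^k$ shows that block $j$ multiplies $\Psi$ by at most $1+\omega\langle W_j,A_j\rangle$. The final value therefore satisfies
$$\ln\Psi\le\ln d+\omega\sum_j\langle W_j,A_j\rangle.\tag{10}$$
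The final matrices $E_k$ are the coefficients of a polynomial:
$$\sum_k\zeta^kE_k=(I-A_T+\zeta A_T)\cdots(I-A_1+\zeta A_1).$$
Let $u$ be a unit top eigenvector of $\sum_jA_j$, with eigenvalue $\ell\le T$, and put $p(\zeta)=\sum_k\zeta^ku^\top E_ku$. Each factor is a contraction when $|\zeta|=1$, so $|p|\le1$ on the unit circle. Moreover $p(1)=1$ and $p'(1)=\ell$.

By the three-circles theorem, $\chi(x)=\ln\max_{|\zeta|=e^x}|p(\zeta)|$ is convex. We have $\chi(0)=0$, and $\chi(x)\ge\ln|p(e^x)|=\ell x+o(x)$ as $x\to0$. Hence $\chi(x)\ge\ell x$ for all $x\ge0$. Taking $e^{2x}=1+\omega$ and applying Cauchy–Schwarz,
$$(1+\omega)^\ell\le\max_{|\zeta|^2=1+\omega}|p(\zeta)|^2\le(T+1)\Psi.$$
Combine this with (10), $\ln(1+\omega)\ge\omega-\omega^2/2$ and $\ln(d(T+1))\le L$. We get
$$\ell\le\sum_j\langle W_j,A_j\rangle+\omega T/2+L/\omega.$$
Subtract $T/2$ and multiply by $2\lambda/\omega$. The additive term becomes $\lambda T+2\lambda L/\omega^2=3\lambda T$. ∎

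**Proof of Theorem 2.** A rejected block contains more than $q$ outliers, which proves part 1.

Let block $j$ be accepted and contain $o_j$ outliers. Every kept vector has $x_t^\top W_jx_t\le16\lambda/q$. Together with (R2), this gives $\langle W_j,S_j\rangle\le\lambda+16\lambda o_j/q$. By Lemma 10,
$$\sum_{t\in K}x_tx_t^\top-|B|I\preceq(4+16w)\lambda T\,I.$$

Let $Q=B\setminus(K\setminus O)$. It has at most $3q+o_j$ elements in block $j$, and these split into at most $2+o_j/q$ sets of size at most $3q$. Hence
$$|Q|\le(3+w)qT,\qquad\sum_{t\in Q}\bar x_t\bar x_t^\top\preceq(2+w)\lambda T\,I.$$
Using (R2) once more,
$$\sum_{K\cap O}x_tx_t^\top=\Big(\sum_Kx_tx_t^\top-|B|I\Big)+\Big(|B|I-\sum_B\bar x_t\bar x_t^\top\Big)+\sum_Q\bar x_t\bar x_t^\top\preceq(7+17w)\lambda T\,I.$$
The difference in part 2 equals $\sum_{K\cap O}c_tx_t-\sum_Q\bar c_t\bar x_t$. By Cauchy–Schwarz, its norm is at most
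$$\Big(\sqrt{w(7+17w)}+\sqrt{(3+w)(2+w)}\Big)T\sqrt{q\lambda}\le8(1+w)T\sqrt{q\lambda}.\qquad∎$$

## C Proof of the convergence guarantee

**Proof of Lemma 3.** Consider a clean block of length $m\ge dL/(\epsilon\rho)$. Then $q\le C\epsilon m$ and $3q\le m$. Put $d'=d+L$. Since $\epsilon\le\rho\le2$, we have $d'\le m$ and $\sqrt{d'm}\le2\rho m$.

*Regularity.* For a fixed index set $J$, let $P_J=\sum_{t\in J}\bar x_t\bar x_t^\top$. By [16, Theorem 4.6.1], with probability at least $1-2e^{-u}$,
$$\big\|P_J-|J|H\big\|\le C\big(\sqrt{|J|(d+u)}+d+u\big).\tag{11}$$
Take $u=3q\ln(em/(3q))+2L$ and a union bound over sets of size $3q$. This gives $\|P_Q\|\le C(d'+\epsilon m\ln(1/\epsilon))\le C\rho m$, which is (R1).

Next apply (11) with $u=2L$ to all dyadic intervals. At a scale with $|J|\ge d'$, it gives $\sum_J\|P_J-|J|H\|^2\le Cd'm$. At a scale with $|J|<d'$, it gives $P_J\preceq Cd'I$, and so
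$$(P_J-|J|H)^2\preceq2P_J^2+2|J|^2I\preceq Cd'(P_J+|J|I).$$
These matrices sum to at most $Cd'mI$, by (11) for the whole block. The constant sequence $H-I$ has $v\le(1-1/\kappa)m$. The triangle inequality now gives (R2).

*Clean gradients.* Let
$$Z=\sup_\theta\Big\|\frac1m\sum_t\operatorname{sgn}(\langle\bar x_t,\theta\rangle-\bar y_t)\bar x_t-g(\theta)\Big\|.$$
We bound its moment of order $2L$ by symmetrisation. Given the data, Sauer's lemma leaves at most $(m+1)^{d+1}$ sign patterns. Up to a factor two, the norm is a maximum over a net of $5^d$ unit vectors. Each resulting Rademacher sum is sub-Gaussian with parameter $\|\bar X\|$, where $\bar X$ is the feature matrix of the block. By (11), the $L^{2L}$ norm of $\|\bar X\|$ is at most $C\sqrt m$. The maximal inequality for sub-Gaussian variables then gives
$$(\mathbb EZ^{2L})^{1/(2L)}\le C\sqrt{dL/m}.$$
By Markov's inequality, $Z\le C\sqrt{\epsilon\rho}$ except with probability $e^{-2L}$.

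*Conclusion.* The stream is independent of the sketches, so Theorem 2 applies conditionally on it. Over all blocks and rounds, the failure probability is at most $7ne^{-2L}+n2^{-L}\le2^{-L/4}$.

Part 1 of Theorem 2 shows that a void round has $w>1/2$. In any other round, $|B|\ge Tm/2$. By part 2, for all $\theta$ at once, $\hat g(\theta)$ is within $16(1+w)\sqrt{q\lambda}/m\le C(1+w)\sqrt{\epsilon\rho}$ of the clean average over $B$. As $B$ is a union of blocks, that average is within $C\sqrt{\epsilon\rho}$ of $g(\theta)$. ∎

We now work on the event of Lemma 3, under the assumptions of Theorem 4. The lemma applies because $m>n/(6LMT)\ge dL/(\epsilon\rho)$. Put
$$r_*=100\,\sigma\sqrt\kappa\,\delta/\alpha.$$
The assumptions give $r_*\le\sigma$ and $r_*\ge\sigma\epsilon\ge\sigma/n\ge R2^{-L/2}$. By Lemma 1,
$$\psi(z)\ge50\sqrt\kappa\,\delta\qquad\text{for all }z\ge r_*.\tag{12}$$
Let $r_{\min}$ be the smallest error in the pool.

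**Lemma 11.** A selection with load at most $1/2$ returns a point of error at most $\max\{4r_{\min},8r_*\}$.

*Proof.* Let $\theta,\theta'$ have errors $r,r'$ with $r'\ge\max\{2r,4r_*\}$. Their midpoint has error $\bar r\in[r'/4,3r'/4]$. By (12),
$$\Big\langle g\Big(\frac{\theta+\theta'}2\Big),\theta'-\theta\Big\rangle=\psi(\bar r)\frac{r'^2-r^2}{2\bar r}\ge\frac{50}3\sqrt\kappa\,\delta\,(r+r').$$
Replacing $g$ by $\hat g$ changes this by at most $\frac32\delta\sqrt\kappa(r+r')$, so $\theta$ beats $\theta'$. Consequently, any point that beats a point of error $r$ has error below $\max\{2r,4r_*\}$.

In a tournament, a player with the most wins reaches every other player by a chain of at most two wins. Apply this to the best candidate. ∎

**Lemma 12.** Suppose that a descent has total load at most $\kappa/2$ and starts at error at most $32z$, for some target $z\ge r_*$. Then the endpoint for that target has error at most $2z$.

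*Proof.* Consider a step from a point of error $r\ge z$, in a round of load $w$. Let $u=\hat g/\|\hat g\|$, or $u=0$ if $\hat g=0$. We always have $\langle g,u\rangle\ge\|g\|-2\|\hat g-g\|$. If the round is not void, (12) gives
$$\langle\nabla r,u\rangle\ge\kappa^{-1/2}\Big(1-\frac{1+w}{25}\Big)\ge\kappa^{-1/2}\Big(\frac{24}{25}-2w\Big).$$
The outer inequality also holds in a void round, since then $u=0$ and $w>1/2$.

With $\gamma=z/(2\sqrt\kappa)$, the new error satisfies $r'^2\le r^2-2\gamma r\langle\nabla r,u\rangle+\gamma^2$. Therefore
$$r'\le r-\gamma\langle\nabla r,u\rangle+\frac{\gamma^2}{2r}\le r-\frac z{4\kappa}+\frac{zw}\kappa.\tag{13}$$
If the error never fell below $z$, summing (13) over $M\ge128\kappa$ steps would give a final error of at most $z/2$, a contradiction. Consider the last iterate with error below $z$. The next iterate, if there is one, has error at most $3z/2$. By (13), the remaining steps add at most $z/2$. ∎

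**Proof of Theorem 4.** At least $L/2$ epochs contain at most $2\epsilon n/L<12\epsilon MTm$ outliers. In such an epoch the selection has load at most $12\cdot10^{-4}$. Its descent has total load at most $12M\cdot10^{-4}\le\kappa/2$, because $M<256\kappa$.

Suppose that $r_{\min}\ge8r_*$ at the start of such an epoch. Since $r_{\min}\le R$ and $r_*\ge R2^{-L/2}$, some target $z$ lies in $(r_{\min}/8,r_{\min}/4]$. Lemma 11 gives a starting error of at most $4r_{\min}<32z$. Lemma 12 then adds to the pool a candidate of error at most $r_{\min}/2$.

No epoch increases $r_{\min}$. After all epochs, therefore, $r_{\min}\le\max\{8r_*,R2^{-L/2}\}=8r_*$. The last selection has load at most $6\cdot10^{-4}$, so
$$r(\hat\theta)\le32r_*\le C\sigma\sqrt{\kappa\epsilon\rho}/\alpha.$$
The stated bound follows from $\kappa\epsilon\rho\le\epsilon^2\ln(1/\epsilon)+2\epsilon(\kappa-1)$.

The pool has $O(L^2)$ members, so each round evaluates $\hat g$ at $O(L^4)$ points. Together with Theorem 2, this gives the bounds on memory and time. ∎

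## D Proof of Theorem 5

Take $\kappa=1$, so that $\rho=\epsilon\ln(1/\epsilon)$. Use the schedule of Section 4 with $M=1$, and modify its two operations as below. Write $\bar x_t=\mu+\xi_t$.

With probability at least $1-2^{-L}$, every clean block has the following properties.

- The sequence $(\xi_t)$ is $(q,C\rho m)$-regular, by the proof of Lemma 3.
- For every dyadic $J$, $\|\sum_{t\in J}\xi_t\|^2\le C(d+L)|J|$, by Gaussian concentration.
- The empirical mass of every halfspace is within $C\sqrt{\epsilon\rho}$ of its probability, by the Vapnik–Chervonenkis inequality.

Put $r_*=C'\sqrt{\epsilon\rho}\le1$, for a large constant $C'$.

*Selection.* Declare that $\theta$ beats $\theta'$ if most observations of the round are closer to $\theta$, breaking ties arbitrarily. Suppose that their distances to $\mu$ satisfy $r'\ge\max\{2r,4r_*\}$. Then $\mu$ lies on the side of $\theta$, at distance at least $(r'-r)/2\ge r_*$ from the bisecting hyperplane. That side has probability at least $1/2+r_*/3$. So $\theta$ wins whenever at most a fraction $12\epsilon$ of the round is corrupted, and the conclusion of Lemma 11 follows.

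*Descent.* Let $\theta$ be the selected point. For each $z\in\{4R2^{-i}:0\le i\le L\}$, run the filter with fresh sketches on the vectors $x_t-\theta$, with $\lambda=C(\rho+z^2)m$. If $B$ is not empty, add $\theta+|B|^{-1}\sum_{t\in K}(x_t-\theta)$ to the pool.

Suppose that $\|\theta-\mu\|\le z$. For the clean vectors $\xi_t+\mu-\theta$, the left side of (R1) has norm at most $C\rho m+6qz^2$. The left side of (R2) is at most $C\rho m+Cz\sqrt{(d+L)m}+z^2m$. Both are at most $\lambda$, so the shifted blocks are regular. If the load is at most $1/2$, Theorem 2 with $c_t=\bar c_t=1$ shows that the new candidate has error at most $C\sqrt{\epsilon(\rho+z^2)}$.

Consider an epoch with at most $2\epsilon n/L$ outliers and $r_{\min}\ge8r_*$. Some grid value $z$ lies in $[4r_{\min},8r_{\min})$. It yields a candidate of error at most
$$C\sqrt{\epsilon\rho}+8C\sqrt\epsilon\,r_{\min}\le r_{\min}/2.$$
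As in the proof of Theorem 4, the output has error at most $32r_*$. There are $L(L+1)$ runs of the filter, so the total failure probability is at most $2^{-L/4}$ and the resource bounds hold. ∎
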